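# Detecting Reactive Safety without Building the Monitor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ehlers and Finkbeiner showed that it is decidable in EXPTIME whether a nondeterministic parity tree automaton defines a reactive safety property. For alternating automata, CTL and the modal μ-calculus, their method takes doubly exponential time, and for CTL\* it takes triply exponential time. We remove one exponential: the problem is EXPTIME-complete for alternating parity tree automata, CTL and the μ-calculus, and 2EXPTIME-complete for CTL\*. The same bounds hold for deciding whether the property is recognized by a deterministic parity tree automaton, also with a prescribed range of colors given in unary. The results rest on a characterization in which the subset construction is replaced by sets of two states. Avoiding that construction is necessary, because the smallest deterministic monitor can be doubly exponential for CTL and triply exponential for CTL\*.

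## 1 Introduction

Safety properties are easier to verify, synthesize and monitor than general properties, so it is useful to recognize them however they are written. For systems with inputs and outputs, Ehlers and Finkbeiner [5] identified the appropriate class. A set of computation trees is a *reactive safety property* if every violation can be blamed on one finite run.

Consider a valve controller with the input $\mathit{alarm}$ and the outputs $\mathit{open}$ and $\mathit{ready}$. Once it reports that it is ready, opening the valve must remain possible. After an alarm, the valve must stay closed:
$$\varphi_1=\mathsf{AG}(\mathit{ready}\to \mathsf{AG}\,\mathsf{EF}\,\mathit{open}),\qquad \varphi_2=\mathsf{AG}(\mathit{alarm}\to\mathsf{AG}\,\neg \mathit{open}).$$
No single run, finite or infinite, refutes $\varphi_1$. However, the environment can always raise an alarm, so $\varphi_1\wedge\varphi_2$ is equivalent to $\mathsf{AG}\neg\mathit{ready}\wedge\varphi_2$. The conjunction is a reactive safety property, and its author should probably be told.

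The general result of [5, Theorem 14] detects reactive safety in EXPTIME for nondeterministic parity tree automata. The algorithm builds a candidate monitor by a subset construction and compares it with the specification. A CTL formula or an alternating automaton must first be made nondeterministic, so two exponentials accumulate. For CTL\*, there are three.

We show that the second step need not cost an exponential. We also treat a more general question. Call a tree property *linear* if it says that all runs satisfy some word property, which need not be a safety property. The regular linear properties are those recognized by deterministic parity tree automata. Reactive safety is the case in which color $0$ suffices.

**Theorem 1.** *The following problems take a finite signature and a specification as input.*

1. *Is the specification a reactive safety property?*
2. *Is it linear?*
3. *Given also $\iota\le\kappa$ in unary, is it recognized by a deterministic parity tree automaton with colors in $\{\iota,\dots,\kappa\}$?*

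*Each problem is EXPTIME-complete for nondeterministic and alternating parity tree automata, for CTL and for the modal μ-calculus. Each is 2EXPTIME-complete for CTL\*.*

The main step is Theorem 8. If a tree violates a regular property although each of its paths occurs in some model, then there is such a tree for which this can be certified with two automaton states per node. Section 3 proves the underlying statement about word automata, and Section 4 transfers it to trees. Section 5 gives the algorithms and lower bounds.

**Related work.** Besides Theorem 14, the paper [5] proves that reactive safety is 2EXPTIME-complete for LTL. Theorem 1 obtains that complexity for all of CTL\*. Niwiński and Walukiewicz [20] proved that problem 2 is EXPTIME-complete for nondeterministic automata, and they solved the deterministic index problem in [19]. Clemente and Skrzypczak [3] extended the EXPTIME bounds to separability, again for nondeterministic automata. To our knowledge, these are the best previous algorithms for the three problems. They give 2EXPTIME for alternating automata, CTL and the μ-calculus, and 3EXPTIME for CTL\*.

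On finite trees, top-down determinism is characterized by an exchange of subtrees, which Maneth and Seidl [17] test in polynomial time for deterministic bottom-up automata. On infinite trees, finitely many exchanges do not account for the acceptance condition. Over arbitrary Kripke structures, Clarke and Draghicescu [2] characterize the linear CTL\* formulas by treating a path as a structure. This is not possible for a fixed signature, where a system must answer every input.

Our notion of width adapts that of Kuperberg and Majumdar [10] to a prescribed set of words. Width one corresponds to running a word automaton on a tree, as studied by Kupferman, Safra and Vardi [11]. The idea that two runs can stand for arbitrarily many is due to Bagnol and Kuperberg [1], and it led to the 2-token theorem of Lehtinen and Prakash [16]. We do not use that theorem. In our setting, either of two runs may be restarted from the other, and neither may depend on the moves of an opponent. Lemma 6 is a variant of known deterministic factorization results [4, 15], which we prove in the form needed here.

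## 2 Preliminaries

**Words and trees.** A *signature* consists of finite nonempty sets $I$ of inputs and $O$ of outputs. Let $\Sigma=O\times I$. A *tree* is a map $t:I^*\to O$. Its *paths* are the words
$$(t(\epsilon),i_0)\,(t(i_0),i_1)\,(t(i_0i_1),i_2)\cdots\in\Sigma^\omega .$$
They form the set $\mathrm{Paths}(t)$, and $\mathrm{Paths}(L)=\bigcup_{t\in L}\mathrm{Paths}(t)$. We identify a node at depth $n$ with the common prefix of length $n$ of the paths through it.

For a set $K$ of finite or infinite words, $\mathrm{Pref}(K)$ is the set of their finite prefixes. The *closure* $\overline K$ of $K\subseteq\Sigma^\omega$ consists of the infinite words all of whose finite prefixes are in $\mathrm{Pref}(K)$. Closed sets, that is, linear-time safety properties, are compact. A *prefix code* is a set of nonempty finite words none of which is a proper prefix of another.

**From word to tree properties.** The *spread* of $P\subseteq\Sigma^\omega$ is $\mathcal S(P)=\{t\mid \mathrm{Paths}(t)\subseteq P\}$. A tree property $L$ is *linear* if it is a spread. It is a *reactive safety property* if every $t\notin L$ has a finite path prefix that occurs in no tree of $L$. With $P=\mathrm{Paths}(L)$, we always have $L\subseteq\mathcal S(P)\subseteq\mathcal S(\overline P)$, and
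$$L\text{ is linear}\iff L=\mathcal S(P),\qquad L\text{ is a reactive safety property}\iff L=\mathcal S(\overline P).$$

**Automata.** Parity automata have colored states. A run is accepting along a path if the largest color seen infinitely often is even. A nondeterministic tree automaton $\mathcal N$ has states $Q$, an initial state $q_0$, and transitions $(q,o,f)$ with $q\in Q$, $o\in O$ and $f:I\to Q$. Its size is the total number of states, transitions, inputs and outputs. Deterministic automata may have missing transitions. An automaton is *pruned* if every state accepts some tree.

The *path automaton* $\mathcal A$ of $\mathcal N$ is the word automaton with the same states and colors that has a transition $(q,(o,i),f(i))$ for each transition $(q,o,f)$ and each $i\in I$. We write $\mathcal N^\circ$ and $\mathcal A^\circ$ for these automata with all colors set to $0$.

Let $\mathcal N$ be pruned and $P=\mathrm{Paths}(\mathcal L(\mathcal N))$. Then
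$$\mathcal L(\mathcal A)=P,\qquad \mathcal L(\mathcal A^\circ)=\overline P. \tag{1}$$
Indeed, a run of $\mathcal A$ selects transitions of $\mathcal N$ along one path. In every other direction we can attach a tree accepted from the state sent there. This gives the first equality. The second follows by König's lemma, since every finite run extends to an accepting run.

A deterministic word automaton for $P$ yields a deterministic tree automaton for $\mathcal S(P)$ with the same states and colors. Together with (1), this shows that a nonempty regular $L$ has a deterministic tree automaton with colors in a given range iff $L$ is linear and $\mathrm{Paths}(L)$ has a deterministic word automaton with colors in that range.

**Specifications.** For alternating automata, $I$ and $O$ are listed explicitly. For formulas, the input lists the input and output propositions, and $I$ and $O$ are their power sets. The node $xi$ satisfies the propositions in $t(xi)\cup i$, and the root satisfies those in $t(\epsilon)$.

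**Standard results.** We use the following facts.

* **(F1)** A nondeterministic parity word automaton with $n$ states and $c$ colors has an equivalent Büchi automaton with $O(nc)$ states. A Büchi automaton with $n$ states has an equivalent deterministic parity automaton with $2^{O(n\log n)}$ states and $O(n)$ colors [21]. Parity games of size $n$ with $c$ colors can be solved in time $n^{O(c)}$ [9].
* **(F2)** Regular tree languages are closed under Boolean operations. Each nonempty one contains a regular tree, that is, a tree with finitely many distinct subtrees [22].
* **(F3)** From an alternating parity tree automaton, a CTL formula or a μ-calculus formula, one can construct in exponential time nondeterministic parity tree automata for the property and for its complement, with polynomially many colors [7, 18, 24]. For CTL\*, this takes doubly exponential time and exponentially many colors [14, 18].
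* **(F4)** Let $\mathcal D$ be a complete deterministic parity word automaton. A *loop* is the set of states visited infinitely often on some word. It is *accepting* if its largest color is even. Let $k=\kappa-\iota\ge1$. Then $\mathcal L(\mathcal D)$ has no deterministic automaton with colors in $\{\iota,\dots,\kappa\}$ iff $\mathcal D$ has loops $S_0\subseteq\dots\subseteq S_k$ such that $S_j$ is accepting exactly when $\iota+j$ is odd [19, 26].

Fact (F3) is unaffected by the exponential size of $I$ for formulas. The usual automaton for a μ-calculus formula stores the last input in its state. Its transitions are determined by the label, a set of subformulas, a choice for each disjunction and a direction for each existential modality. There are only exponentially many such choices.

## 3 Word Languages of Width Two

Throughout this section, $\mathcal A$ is an arbitrary nondeterministic parity word automaton with states $Q$ and initial state $q_0$. A *run on* a prefix-closed set $X\subseteq\Sigma^*$ *from* $q$ is a map $\rho:X\to Q$ with $\rho(\epsilon)=q$ such that $(\rho(x),a,\rho(xa))$ is a transition whenever $xa\in X$.

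**Definition 2.** Let $K\subseteq\Sigma^\omega$. A *cover* of $K$ is a map $R:\mathrm{Pref}(K)\to2^Q$ such that every $\pi\in K$ has an accepting run from $q_0$ whose state after each prefix $x$ is in $R(x)$. The set $K$ has *width at most $k$* if it has a cover whose sets have at most $k$ elements. It is *uniform from $q$* if some run on $\mathrm{Pref}(K)$ from $q$ is accepting along every word of $K$. It is *uniform* if it is uniform from $q_0$.

Uniformity is the same as width at most one. The empty set is uniform, and so are all subsets of a uniform set. The union of two uniform sets has width at most two.

**Theorem 3.** *Let $T\subseteq\mathcal L(\mathcal A)$ be closed and ω-regular. Suppose that*

> (H) *every closed subset of $T$ of width at most two is uniform.*

*Then $T$ is uniform.*

For the rest of the section, fix a nonempty $T$ as in the theorem. By (H) and induction, finite unions of closed uniform subsets of $T$ are uniform. We begin by extending this to certain infinite unions.

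**Lemma 4.** *Let $C\subseteq K\subseteq T$ be closed sets, with $C$ uniform. Suppose that every $\pi\in K\setminus C$ has a prefix $x$ such that $K\cap x\Sigma^\omega$ is uniform. Then $K$ is uniform.*

*Proof.* Let $D_n$ consist of the words of $K$ whose prefix of length $n$ is not in $\mathrm{Pref}(C)$. These sets are closed and increasing, and their union is $K\setminus C$. By compactness, $D_n$ is contained in a finite union of uniform sets of the form $K\cap x\Sigma^\omega$. Hence $D_n$ is uniform. Let $\rho_n$ be a witnessing run.

Since $Q$ is finite, a subsequence of the $\rho_n$ converges pointwise to a run $\rho$ on $\mathrm{Pref}(K\setminus C)$. For each prefix-minimal $x\in\mathrm{Pref}(K)\setminus\mathrm{Pref}(C)$, choose $n\ge|x|$ with $\rho_n(x)=\rho(x)$, and replace $\rho$ by $\rho_n$ on all extensions of $x$. As $K\cap x\Sigma^\omega\subseteq D_n$, the resulting run is accepting along every word of $K\setminus C$.

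Thus $K$ is the union of the uniform sets $C$ and $K\setminus C$, and (H) applies. ∎

The *outcome* of a run on a nonempty finite word is the pair $(c,q)$, where $q$ is its last state and $c$ is the largest color among its states after the first. The *type* $\sigma(w)$ of $w\in\Sigma^+$ is the set of triples $(p,c,q)$ such that some run on $w$ from $p$ has outcome $(c,q)$. The types form a finite semigroup with $\sigma(ww')=\sigma(w)\sigma(w')$.

**Lemma 5.** *Let $x\in\Sigma^*$, and let $Y$ be a prefix code with $xY^\omega\subseteq T$. Let $Y_0\subseteq Y$ contain a word of every type that occurs in $Y$. If $xY_0^\omega$ is uniform, then so is $xY^\omega$.*

*Proof.* By keeping one word of each type, we may assume that $Y_0$ is finite.

We first show that $xY_1^\omega$ is uniform for every finite $Y_1$ with $Y_0\subseteq Y_1\subseteq Y$. We add one word at a time. Suppose that $Y'\supseteq Y_0$ is finite and that $\rho$ witnesses the uniformity of $xY'^\omega$. Let $y\in Y\setminus Y'$, and choose $y'\in Y'$ of the same type. For $z\in(Y'\cup\{y\})^*$, let $h(z)$ result from replacing each block $y$ by $y'$.

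We define a cover of $x(Y'\cup\{y\})^\omega$. On the prefixes of $x$, it follows $\rho$. At a block boundary $xz$, it contains the single state $\rho(xh(z))$. Inside the next block, it contains the states of two runs that start in this state:

* on the prefixes of words of $Y'$, the run that $\rho$ takes after $xh(z)$;
* on the prefixes of $y$, a run whose outcome on $y$ equals the outcome of $\rho$ on the block $y'$ after $xh(z)$.

The cover is well defined because $Y$ is a prefix code. Every word of $x(Y'\cup\{y\})^\omega$ has a run in the cover with the same sequence of block outcomes as $\rho$ has on the substituted word. That run is accepting. The set is closed and has width at most two, so it is uniform by (H).

We now pass from finite subsets to $Y$. Let $q$ be a state and $B$ a set of outcomes. Call $(q,B)$ *feasible* for $Y'\subseteq Y$ if some run on $\mathrm{Pref}(Y')$ from $q$ has an outcome in $B$ on every word of $Y'$. By König's lemma, a pair that is feasible for all finite subsets of $Y$ is feasible for $Y$. There are finitely many pairs. Hence there is a finite $Y_1$ with $Y_0\subseteq Y_1\subseteq Y$ such that every pair feasible for $Y_1$ is feasible for $Y$.

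Let $\rho$ witness the uniformity of $xY_1^\omega$. We construct a run $\rho'$ on $\mathrm{Pref}(xY^\omega)$ and a map $g:Y^*\to Y_1^*$, maintaining $\rho'(xz)=\rho(xg(z))$. Start with $\rho'=\rho$ on the prefixes of $x$ and with $g(\epsilon)=\epsilon$.

Given $z$, let $B$ be the set of outcomes of $\rho$ on the blocks from $Y_1$ that follow $xg(z)$. The pair $(\rho(xg(z)),B)$ is feasible for $Y_1$, and therefore for $Y$. Use a witnessing run to define $\rho'$ on the block after $xz$. For each $y\in Y$, set $g(zy)=g(z)y_1$, where $y_1\in Y_1$ is a block on which $\rho$ has the outcome that $\rho'$ has on $y$.

Along every word of $xY^\omega$, the block outcomes of $\rho'$ are those of $\rho$ along some word of $xY_1^\omega$. So $\rho'$ is accepting. ∎

The next lemma supplies prefix codes to which Lemma 5 applies. Let $M$ be the semigroup of types with a new identity $1$ adjoined, and let $m=|M|$. In a deterministic graph, we identify a walk from a given vertex with the word that it spells.

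**Lemma 6.** *There is a finite deterministic $\Sigma$-labeled graph $G$ whose finite and infinite walks from the initial vertex spell exactly $\mathrm{Pref}(T)$ and $T$, and which has the following property. Every set $E$ of edges that contains a cycle contains an edge $e$, with target $v$, such that*
$$\sigma(ww')=\sigma(w)$$
*whenever $w,w'$ are nonempty closed walks at $v$ in $E$ and $w$ uses $e$ at least $m$ times.*

*Proof.* Let $G$ be the reachable part of the product of a deterministic safety automaton for $T$ without dead ends and the following automaton. Its states are lists of distinct elements of $M$ that end in $1$, and the initial list is $(1)$. On a letter $a$, it multiplies every entry on the right by $\sigma(a)$, keeps only the first occurrence of each product, and appends $1$.

For an edge $e$ with letter $a$, let $\phi_e(l)$ be the index in the new list of the product of the $l$-th old entry with $\sigma(a)$. We have $\phi_e(l)\le l$. Moreover, if $\phi_e(j)<j$, then the first $j$ products contain a repetition, so $\phi_e(l)<l$ for all $l\ge j$.

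Choose a strongly connected component of $E$ that contains a cycle. Some edge of the component decreases an index, because otherwise the list would grow at every step of the cycle. Let $j$ be the least index decreased by any edge of the component. Let $e$ be an edge of the component that decreases $j$, and let $v$ be its target. Closed walks at $v$ in $E$ stay in the component, whose edges fix all indices below $j$.

Follow the entry $1$ of the list at $v$ along $w$. Its index is at most $m$ and never increases. As long as it is at least $j$, it decreases at each use of $e$. At the end of $w$, the entry has therefore become $\sigma(w)$ and has an index below $j$. The walk $w'$ fixes that index and returns to the same list. Hence $\sigma(w)\sigma(w')=\sigma(w)$. ∎

*Proof of Theorem 3.* For $u\in\mathrm{Pref}(T)$ and a set $E$ of edges of $G$, let $K(u,E)$ consist of the words of $T$ that extend $u$ and use only edges of $E$ after $u$. This set is closed. We prove by induction on $|E|$ that it is uniform for every $u$. The theorem is the case in which $u=\epsilon$ and $E$ contains all edges.

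If $E$ contains no cycle, then $K(u,E)$ is empty. Otherwise, take $e$ and $v$ from Lemma 6. Let $K_n(u)$ be the closed set of words in $K(u,E)$ that use $e$ at most $n$ times after $u$. Let $V$ be the set of walks in $E$ from $v$ that end with their first use of $e$, and let $W=V^m$. Both $V$ and $W$ are prefix codes of closed walks at $v$, and
$$\sigma(ww')=\sigma(w)\qquad\text{for all }w,w'\in W. \tag{2}$$

*Step 1: every $K_n(u)$ is uniform.* We use induction on $n$, for all $u$ at once. The set $K_0(u)=K(u,E\setminus\{e\})$ is uniform by the outer induction. For $\pi\in K_{n+1}(u)\setminus K_0(u)$, let $x$ be the prefix that ends with the first use of $e$ after $u$. Then $K_{n+1}(u)\cap x\Sigma^\omega=K_n(x)$ is uniform. Apply Lemma 4 with $C=K_0(u)$.

*Step 2: if $u$ leads to $v$, then $\bigcup_nK_n(u)$ is uniform.* Let $Z_n$ be the set of infinite walks in $E$ from $v$ that use $e$ at most $n$ times. Then
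$$K_n(u)=uZ_n,\qquad Z_{n+1}=Z_0\cup VZ_n,\qquad \bigcup_nK_n(u)=uV^*Z_0 .$$
We may assume $Z_0\ne\emptyset$. Let $F_n$ be the set of states from which $Z_n$ is uniform. These sets decrease, so $F_n=F_{n+1}$ for some $n$. Call this set $F$.

For each $q\in F$, fix a run $\rho_q$ witnessing that $Z_{n+1}$ is uniform from $q$. This run is accepting along $Z_0$. It maps $V$ into $F_n=F$, because $VZ_n\subseteq Z_{n+1}$. By Step 1, $uZ_n$ is uniform, so some run on $u$ leads from $q_0$ into $F$.

Follow this run on $u$. After $u$, and again after each completed block from $V$, continue with $\rho_q$ for the current state $q\in F$. No word of $Z_0$ has a prefix in $V$. So on each word of $uV^*Z_0$ there are finitely many restarts, and the run is accepting after the last one.

*Step 3: if $u$ leads to $v$ and $w\in W$, then $K(uw,E)$ is uniform.* The word $uw^\omega$ is in $T\subseteq\mathcal L(\mathcal A)$, so the singleton $\{u(ww)^\omega\}$ is uniform. By (2), every word of $wW$ has the type of $ww$. Lemma 5 shows that
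$$u(wW)^\omega=uw(Ww)^\omega$$
is uniform. Again by (2), every word $w_1w_2\in WW$ has the type of $w_1w\in Ww$. A second application of Lemma 5, now with $x=uw$, shows that $uw(WW)^\omega=uwV^\omega$ is uniform.

The closed set $K(uw,E)$ is the union of $uwV^\omega$ and $\bigcup_nK_n(uw)$. The latter is uniform by Step 2. So $K(uw,E)$ is uniform by (H).

*Step 4: every $K(u,E)$ is uniform.* A word of $K(u,E)\setminus K_m(u)$ has a prefix $u'w$, where $u'$ ends with the first use of $e$ after $u$ and $w\in W$. The set $K(u,E)\cap u'w\Sigma^\omega=K(u'w,E)$ is uniform by Step 3. Apply Lemma 4 with $C=K_m(u)$, which is uniform by Step 1. ∎

## 4 Regular Reactive Safety Properties and Linear Properties

Let $\mathcal N$ be a pruned nondeterministic parity tree automaton with path automaton $\mathcal A$. Let $L=\mathcal L(\mathcal N)$ and $P=\mathrm{Paths}(L)$. Define
$$\mathrm{Two}(\mathcal N)=\{t\mid \mathrm{Paths}(t)\text{ has width at most two with respect to }\mathcal A\}.$$
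An accepting run of $\mathcal N$ is a cover of width one. With (1), this gives
$$L\subseteq\mathrm{Two}(\mathcal N)\subseteq\mathcal S(P). \tag{3}$$

**Lemma 7.** *Let $K$ be a nonempty closed subset of $\mathrm{Paths}(t)$ for some tree $t$. If $K$ has width at most two, then $K\subseteq\mathrm{Paths}(t')$ for some $t'\in\mathrm{Two}(\mathcal N)$.*

*Proof.* Let $R$ be a cover of $K$ of width at most two. On the nodes in $\mathrm{Pref}(K)$, let $t'$ agree with $t$.

Consider such a node $x$, with label $o$, and a direction $i$ with $x(o,i)\notin\mathrm{Pref}(K)$. Take a word of $K$ through $x$ and an accepting run on it within $R$. Let $q$ be the state of this run after $x$. The run continues on a letter with output $o$, so $\mathcal N$ has a transition $(q,o,f)$. At the node $x(o,i)$, attach a tree accepted from $f(i)$. Extend $R$ to this subtree by the states of an accepting run from $f(i)$.

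A path of $t'$ that stays in $\mathrm{Pref}(K)$ belongs to $K$, since $K$ is closed. Every other path enters an attached tree and has an accepting run within the extended cover by construction. ∎

**Theorem 8.** *Let $\mathcal N$ be a pruned nondeterministic parity tree automaton with language $L$.*

1. *$L$ is linear iff $\mathrm{Two}(\mathcal N)\subseteq L$.*
2. *$L$ is a reactive safety property iff $\mathrm{Two}(\mathcal N^\circ)\subseteq L$.*

*Proof.* (1) If $L$ is linear, the inclusion follows from (3).

Conversely, assume $\mathrm{Two}(\mathcal N)\subseteq L$, and suppose that $\mathcal S(P)\setminus L$ is nonempty. By (F2), it contains a regular tree $t$. The set $T=\mathrm{Paths}(t)$ is closed, ω-regular and contained in $P=\mathcal L(\mathcal A)$.

We verify (H). Let $K\subseteq T$ be nonempty, closed and of width at most two. Lemma 7 gives a tree $t'\in\mathrm{Two}(\mathcal N)\subseteq L$ with $K\subseteq\mathrm{Paths}(t')$. An accepting run of $\mathcal N$ on $t'$ shows that $K$ is uniform.

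By Theorem 3, $T$ is uniform. Hence $t\in\mathrm{Two}(\mathcal N)\subseteq L$, a contradiction.

(2) The automaton $\mathcal N^\circ$ is pruned, and its path automaton recognizes $\overline P$. If $L$ is a reactive safety property, then $\mathrm{Two}(\mathcal N^\circ)\subseteq\mathcal S(\overline P)=L$.

Conversely, the assumed inclusion gives $L\subseteq\mathcal L(\mathcal N^\circ)\subseteq\mathrm{Two}(\mathcal N^\circ)\subseteq L$. So $\mathcal N^\circ$ recognizes $L$. Applying part 1 to $\mathcal N^\circ$ yields $L=\mathcal S(\overline P)$. ∎

Width two cannot be replaced by width one. Let $I=O=\{0,1\}$ and $L=\{t\mid t(00)=t(01)\}$. Consider the automaton that guesses the common label when it moves to node $0$ and checks it at both children of that node. The trees of width one are exactly those in $L$. But $L$ is not linear, since $\mathrm{Paths}(L)=\Sigma^\omega$.

## 5 Detecting Reactive Safety

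We first give algorithms for a *complementary pair*: nondeterministic parity tree automata $\mathcal N$ for $L$ and $\mathcal N'$ for its complement. Let $s\ge2$ bound their sizes and $d\ge2$ their colors. We can prune $\mathcal N$ in time $s^{O(d)}$ by (F1). If $L$ is empty, all three questions of Theorem 1 have a positive answer. We therefore assume that $\mathcal N$ is pruned and $L\neq\emptyset$.

### 5.1 Reactive Safety and Linearity

**Theorem 9.** *For a complementary pair, reactive safety and linearity can be decided in time $s^{d^{O(1)}}$. In particular, both problems are in PTIME for fixed $d$.*

*Proof.* By Theorem 8, it suffices to decide whether $\mathrm{Two}(\mathcal N)$ intersects $\mathcal L(\mathcal N')$, and to do the same for $\mathcal N^\circ$.

We use a game whose positions consist of a state $q'$ of $\mathcal N'$ and a pair $(r_1,r_2)$ of states of $\mathcal N$. All three start in the respective initial states. A round has three moves.

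1. Builder chooses a transition $(q',o,f')$ of $\mathcal N'$.
2. Pathfinder chooses $i\in I$.
3. Builder chooses a pair $(r_1',r_2')$.

The next position consists of $f'(i)$ and $(r_1',r_2')$. The round is labeled with the colors of these three states and with the relation
$$\{(j,j')\in\{1,2\}^2\mid (r_j,(o,i),r'_{j'})\text{ is a transition of }\mathcal A\}.$$
Builder wins if the colors of $\mathcal N'$ are accepting and some infinite thread through these relations has accepting colors.

A winning strategy for Builder describes a tree, an accepting run of $\mathcal N'$ on it, and a cover of its paths of width at most two. Conversely, such a tree, run and cover give a winning strategy.

The arena has size polynomial in $s$. The winning condition is recognized by a Büchi automaton with $O(d^2)$ states, which guesses the thread and the two dominating even colors. This automaton does not depend on the state sets of $\mathcal N$ and $\mathcal N'$. By (F1), we obtain a parity game of size $s^{O(1)}2^{O(d^2\log d)}$ with $O(d^2)$ colors, which can be solved within the stated time. ∎

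### 5.2 Prescribing the Colors

For problem 3, we must analyze $P=\mathrm{Paths}(L)$ without determinizing its automaton. Linearity provides a small automaton for the relevant part of the complement of $P$.

**Lemma 10.** *If $L$ is linear, then $\overline P\setminus P$ is recognized by a nondeterministic parity word automaton with at most $s^2$ states and colors at most $d$. It can be computed in time $s^{d^{O(1)}}$.*

*Proof.* The states are pairs $(q,q')$ of states of $\mathcal N$ and $\mathcal N'$, colored as $q'$. The initial state is the pair of initial states. On the letter $(o,i)$, the automaton may move to $(f(i),f'(i))$ if $(q,o,f)$ and $(q',o,f')$ are transitions and, for every $i'\ne i$, the states $f(i')$ and $f'(i')$ accept a common tree. The last condition is an emptiness test for the product of the two automata, which takes time $s^{d^{O(1)}}$ by (F1).

Suppose that the automaton accepts $\pi$. The first components form a run of $\mathcal A$, so $\pi\in\overline P$. Attaching the common trees along $\pi$ gives a tree accepted by $\mathcal N'$. Every path of this tree other than $\pi$ is in $P$. Since $L=\mathcal S(P)$, it follows that $\pi\notin P$.

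Conversely, let $\pi\in\overline P\setminus P$. Take any run of $\mathcal A$ on $\pi$, choose corresponding transitions of $\mathcal N$, and attach accepted trees in all other directions. The resulting tree contains $\pi$, so it is not in $L$. An accepting run of $\mathcal N'$ on it supplies the second components of an accepting run on $\pi$. ∎

Convert the automata for $P$ and $\overline P\setminus P$ into Büchi automata $\mathcal C^+$ and $\mathcal C^-$. Let $k=\kappa-\iota\ge1$. For $0\le j\le k$, put $\mathcal C_j=\mathcal C^+$ if $\iota+j$ is odd, and $\mathcal C_j=\mathcal C^-$ otherwise. We express the chains of (F4) by a pattern in these automata, in the spirit of the word certificates of [12].

Write $p\xrightarrow{w}q$ if there is a run on $w$ from $p$ to $q$. Given nonempty words $a_0,\dots,a_k$ and $b_1,\dots,b_k$, an *$l$-ladder at $r$* is a sequence of states $r=r_l,\dots,r_0$ with
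$$r_h\xrightarrow{a_h}r_{h-1}\xrightarrow{b_h}r_h\quad(1\le h\le l),\qquad r_0\xrightarrow{a_0}r_0 .$$
The ladder is *accepting* if the run on $a_l$ can be chosen to enter an accepting state.

A *pattern* consists of such words, a word $u$, and, for each $j$, states $p_k,\dots,p_j$ of $\mathcal C_j$ such that:

* $u$ leads from the initial state to $p_k$, and $p_l\xrightarrow{a_l}p_{l-1}$ for $j<l\le k$;
* there is an $l$-ladder at each $p_l$, and the one at $p_j$ is accepting.

**Lemma 11.** *A pattern exists iff $P$ has no deterministic parity automaton with colors in $\{\iota,\dots,\kappa\}$.*

*Proof.* Let $\mathcal D$ be a complete deterministic parity automaton for $P$. We show that a pattern exists iff $\mathcal D$ has a chain as in (F4).

$\Rightarrow$: Let $n$ be the number of states of $\mathcal D$. Define
$$y_0=a_0,\qquad y_l=a_l\,y_{l-1}^n\,b_l,\qquad u_k=u,\qquad u_{l-1}=u_l\,y_l^n\,a_l .$$
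An $l$-ladder at $r$ gives $r\xrightarrow{y_l}r$, through an accepting state if the ladder is accepting. Hence $\mathcal C_j$ accepts $u_jy_j^\omega$. The loop $S_j$ of $\mathcal D$ on this word is therefore accepting exactly when $\iota+j$ is odd.

After $u_ly_l^n$, the run of $\mathcal D$ on $u_ly_l^\omega$ is periodic. So all states visited on the next copy of $y_l$ are in $S_l$. That copy begins with $a_ly_{l-1}^n$, and thus includes a full period of the run on $u_{l-1}y_{l-1}^\omega$. Hence $S_{l-1}\subseteq S_l$.

$\Leftarrow$: Let $S_0\subseteq\dots\subseteq S_k$ be a chain. Choose a word $u'$ leading to a state of $S_0$, and nonempty closed walks $w_l$ at that state which visit exactly $S_l$. Take types with respect to the disjoint union of $\mathcal C^+$ and $\mathcal C^-$, and choose $g\ge1$ such that all $g$-th powers of types are idempotent. Put
$$z_0=w_0^g,\qquad z_l=(z_{l-1}w_lz_{l-1})^g .$$
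Then $z_l$ is a closed walk that visits exactly $S_l$. Its type is idempotent, and
$$\sigma(z_lz_{l-1})=\sigma(z_{l-1}z_l)=\sigma(z_l). \tag{4}$$
We set $u=u'z_k$ and $a_l=b_l=z_l$. Let $n$ exceed the total number of states of $\mathcal C^+$ and $\mathcal C^-$ by at least two.

We claim that $r\xrightarrow{z_l}r$ implies that there is an $l$-ladder at $r$, and that it can be chosen accepting if the given run enters an accepting state. This is clear for $l=0$. For $l>0$, (4) gives a run from $r$ to $r$ on $z_lz_{l-1}^nz_l$. Some state $r'$ occurs at two boundaries of the copies of $z_{l-1}$. By (4) and idempotence,
$$r\xrightarrow{z_l}r',\qquad r'\xrightarrow{z_{l-1}}r',\qquad r'\xrightarrow{z_l}r,$$
and induction gives the ladder. If the given run from $r$ to $r$ enters an accepting state, prepend it to the run from $r$ to $r'$ and use $\sigma(z_lz_l)=\sigma(z_l)$. This proves the claim.

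Now fix $j$. The word $u'z_k^n\cdots z_{j+1}^nz_j^\omega$ has the loop $S_j$ in $\mathcal D$. It lies in $\overline P$: since $k\ge1$, some $S_l$ is accepting, and each prefix can be extended to the end of a block and then by $z_l^\omega$. So the word is accepted by $\mathcal C_j$.

Consider an accepting run. For $l>j$, choose a state $p_l$ that occurs at two inner boundaries of the stretch $z_l^n$. Choose $p_j$ to occur at infinitely many boundaries of the last stretch. By (4) and idempotence, $u$ leads to $p_k$, and $p_l\xrightarrow{z_l}p_{l-1}$ for $l>j$. Also $p_l\xrightarrow{z_l}p_l$ for all $l\ge j$, through an accepting state when $l=j$. The claim provides the ladders. ∎

**Theorem 12.** *For a complementary pair and $k=\kappa-\iota$, problem 3 can be decided in time $s^{(d+k)^{O(1)}}$.*

*Proof.* If $k=0$ and the color is even, the question is whether $L$ is a reactive safety property [5, Theorem 9]. If $k=0$ and the color is odd, it is whether $L$ is empty.

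For $k\ge1$, first test linearity by Theorem 9, and reject if the test fails. Then construct $\mathcal C^+$ and $\mathcal C^-$, which have $O(s^2d)$ states, and search for a pattern. A pattern involves $O(k^3)$ states, and we enumerate all choices for them. For a given choice, each of the $2k+2$ words must connect $O(k^2)$ prescribed pairs of states, in some cases through an accepting state. The words can be found independently, each by a reachability test in a product of $O(k^2)$ automata. By Lemma 11, the answer is positive iff no pattern exists. ∎

### 5.3 Alternating Automata and Temporal Logics

*Proof of Theorem 1.* For the upper bounds, construct a complementary pair by (F3) and apply Theorems 9 and 12. For automata, CTL and the μ-calculus, $s$ is exponential and $d+k$ is polynomial in the input, so the total time is exponential. For CTL\*, $s$ is doubly exponential and $d+k$ is exponential, so the total time is doubly exponential.

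The lower bounds follow by a routine reduction from universality. Let $|I|\ge2$ and let $L$ be a tree property. Add an output bit $a$. Let $L^+$ consist of the trees that are in $L$ when $a$ is ignored, together with the trees in which $a$ holds at some child of the root. For a formula $\varphi$, this is $\varphi\vee\mathsf{EX}a$. For automata, the construction is also polynomial.

Every word is a path of some tree in $L^+$, because $a$ can be set at a child of the root that the word does not visit. If $L$ is not universal, then $L^+$ is not universal either, and hence it is not linear. If $L$ is universal, then $L^+$ is recognized by a one-state deterministic automaton of color $0$. This reduces universality to problems 1 and 2, and to problem 3 with $\iota=\kappa=0$.

Universality is EXPTIME-hard for nondeterministic automata on binary trees, by [23] and the usual padding of finite trees to infinite ones. Validity is EXPTIME-hard for CTL [6], and hence for the μ-calculus. It is 2EXPTIME-hard for CTL\* [25]. A satisfiable CTL\* formula of length $n$ has a full tree model of any degree greater than $n$ [8, 14]. Validity therefore reduces to universality: declare all propositions to be outputs and add $\lceil\log_2(n+2)\rceil$ unused input propositions. ∎

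### 5.4 The Size of Tight Automata

Following [5], a deterministic word automaton is *tight* for a reactive safety property $L$ if the spread of its language is $L$. The subset construction of [5] gives tight safety automata of doubly exponential size for CTL and of triply exponential size for CTL\*. The next theorem shows that an algorithm which builds such an automaton cannot attain the bounds of Theorem 1. Its CTL part is the familiar argument for linear-time safety formulas [13].

**Theorem 13.** *There are CTL formulas of length $O(n)$ that define reactive safety properties whose tight automata all have at least $2^{2^n}$ states. There are CTL\* formulas of length $O(n)$, with one input proposition, for which the corresponding bound is $2^{2^{2^{n-1}}}$.*

*Proof.* The outputs are $\mathit{req}$, $\mathit{sep}$ and $b_1,\dots,b_n$. The bits $b_l$ assign a *value* in $\{0,1\}^n$ to each node. A value is *requested* at a node where $\mathit{req}$ holds.

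For CTL, use no input propositions. A tree is then a single path, so an LTL formula becomes a CTL formula by inserting path quantifiers. The formula
$$\mathsf G\neg\mathit{req}\ \vee\ \neg\mathit{req}\ \mathsf U\Big(\neg\mathit{req}\wedge\bigwedge_l\big(b_l\leftrightarrow(\neg\mathit{req}\ \mathsf U\,(\mathit{req}\wedge b_l))\big)\Big)$$
says that the first requested value, if there is one, has occurred before. This is a safety property. A deterministic automaton for it must distinguish all sets of values seen before the first request.

For CTL\*, use one input proposition $\mathit{off}$. The *main branch* is the branch on which $\mathit{off}$ never holds. Put
$$\mathrm{sel}(\psi)=(\mathsf X\neg\mathit{off})\ \mathsf U\,(\psi\wedge\mathsf X\,\mathit{off}),\qquad \mathit{free}=\neg\mathit{sep}\wedge\neg\mathit{req}.$$
Let $\psi$ be an output proposition. A path that starts on the main branch satisfies $\mathrm{sel}(\psi)$ iff it leaves that branch and $\psi$ holds at its last node on the branch. Define
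$$\chi=\mathsf A\Big(\mathrm{sel}(\mathit{req})\to\mathsf X\Big(\mathit{free}\ \mathsf U\,\big(\mathit{free}\wedge\bigwedge_l(b_l\leftrightarrow\mathrm{sel}(b_l))\big)\Big)\Big),$$
$$\theta_n=\mathsf E\Big(\mathsf G\neg\mathit{off}\wedge\big(\mathsf G\neg\mathit{req}\vee\neg\mathit{req}\ \mathsf U\,(\neg\mathit{req}\wedge\mathit{sep}\wedge\chi)\big)\Big).$$

A *block* is the maximal stretch of free nodes on the main branch that follows a $\mathit{sep}$ node located before the first request. At such a $\mathit{sep}$ node, the path quantifier in $\chi$ selects an arbitrary later request on the main branch. The until formula must be fulfilled before that request, and hence inside the block. So $\chi$ says that the block contains every value requested on the main branch.

Thus $\theta_n$ depends only on the main branch. It says that either there is no request, or some block contains all requested values. If it fails, there are finitely many blocks, and each is refuted by some request. A finite prefix of the main branch therefore witnesses the violation, and $\theta_n$ is a reactive safety property.

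Let $\mathcal F$ be a family of subsets of $\{0,1\}^n$, each of size $2^{n-1}$. Let $u_{\mathcal F}$ be a prefix of the main branch that lists the members of $\mathcal F$ as blocks. For a set $S$ of size $2^{n-1}$, let $v_S$ request the elements of $S$ cyclically. A tree with main branch $u_{\mathcal F}v_S$ satisfies $\theta_n$ iff $S\in\mathcal F$.

Consider a tight automaton. It has a run on each $u_{\mathcal F}$, since this prefix occurs in a model without requests. Suppose that $u_{\mathcal F}$ and $u_{\mathcal F'}$ lead to the same state, and that $S\in\mathcal F\setminus\mathcal F'$. Take a model with main branch $u_{\mathcal F}v_S$, and graft its subtree at $u_{\mathcal F}$ into a model containing $u_{\mathcal F'}$, at that node. The automaton accepts all paths of the resulting tree, but the tree violates $\theta_n$. This is a contradiction. Hence the number of states is at least
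$$2^{\binom{2^n}{2^{n-1}}}\ \ge\ 2^{2^{2^{n-1}}}. \qquad ∎$$

### 5.5 The Valve Example

Let $\mathcal N$ be a pruned automaton for the specification $\varphi_1\wedge\varphi_2$ from the introduction. No model contains $\mathit{ready}$, and no model opens the valve at or after an alarm. By (1), the same holds for every path accepted by $\mathcal A^\circ$. So every tree in $\mathrm{Two}(\mathcal N^\circ)$ satisfies $\mathsf{AG}\neg\mathit{ready}\wedge\varphi_2$, and the test of Theorem 8 reports reactive safety.

For $\varphi_1$ alone, every word is a path of a model, since the valve can be open at all nodes off that path. Yet a controller that reports $\mathit{ready}$ and never opens the valve violates $\varphi_1$. The property is therefore not linear. By Theorem 8, every pruned automaton for $\varphi_1$ admits a violating tree of width at most two, and Builder wins the game of Theorem 9.

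## 6 Conclusion

For alternating parity tree automata, CTL, the μ-calculus and CTL\*, detecting reactive safety has the same complexity as checking satisfiability. This also holds for linearity and for deterministic recognizability with a range of colors given in unary. The algorithms avoid the deterministic monitor, whose size can exceed their running time by an exponential.

Two questions remain. Our bound for problem 3 depends on the unary encoding, and we do not know its complexity when the range of colors is given in binary. It would also be interesting to know whether a test with boundedly many states per node characterizes the languages of game automata.

## References

[1] M. Bagnol, D. Kuperberg. Büchi good-for-games automata are efficiently recognizable. FSTTCS 2018.

[2] E. M. Clarke, I. A. Draghicescu. Expressibility results for linear-time and branching-time logics. REX Workshop 1988, LNCS 354.

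[3] L. Clemente, M. Skrzypczak. Deterministic and game separability for regular languages of infinite trees. ICALP 2021. arXiv:2105.01137.

[4] T. Colcombet. A combinatorial theorem for trees. ICALP 2007.

[5] R. Ehlers, B. Finkbeiner. Reactive safety. GandALF 2011. arXiv:1106.1240.

[6] E. A. Emerson, J. Y. Halpern. Decision procedures and expressiveness in the temporal logic of branching time. J. Comput. Syst. Sci. 30, 1985.

[7] E. A. Emerson, C. S. Jutla. Tree automata, mu-calculus and determinacy. FOCS 1991.

[8] E. A. Emerson, A. P. Sistla. Deciding full branching time logic. Information and Control 61, 1984.

[9] M. Jurdziński. Small progress measures for solving parity games. STACS 2000.

[10] D. Kuperberg, A. Majumdar. Width of non-deterministic automata. STACS 2018.

[11] O. Kupferman, S. Safra, M. Y. Vardi. Relating word and tree automata. LICS 1996.

[12] O. Kupferman, S. Sickert. Certifying inexpressibility. FoSSaCS 2021.

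[13] O. Kupferman, M. Y. Vardi. Model checking of safety properties. Formal Methods in System Design 19, 2001.

[14] O. Kupferman, M. Y. Vardi, P. Wolper. An automata-theoretic approach to branching-time model checking. J. ACM 47, 2000.

[15] B. Le Saëc, J.-É. Pin, P. Weil. Semigroups with idempotent stabilizers and applications to automata theory. Int. J. Algebra Comput. 1, 1991.

[16] K. Lehtinen, K. Prakash. The 2-token theorem: recognising history-deterministic parity automata efficiently. STOC 2025. arXiv:2503.24244.

[17] S. Maneth, H. Seidl. Checking in polynomial time whether or not a regular tree language is deterministic top-down. arXiv:2306.00573, 2023.

[18] D. E. Muller, P. E. Schupp. Simulating alternating tree automata by nondeterministic automata: new results and new proofs of the theorems of Rabin, McNaughton and Safra. Theor. Comput. Sci. 141, 1995.

[19] D. Niwiński, I. Walukiewicz. Relating hierarchies of word and tree automata. STACS 1998.

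[20] D. Niwiński, I. Walukiewicz. A gap property of deterministic tree languages. Theor. Comput. Sci. 303, 2003.

[21] N. Piterman. From nondeterministic Büchi and Streett automata to deterministic parity automata. Logical Methods in Computer Science 3, 2007.

[22] M. O. Rabin. *Automata on Infinite Objects and Church's Problem.* American Mathematical Society, 1972.

[23] H. Seidl. Deciding equivalence of finite tree automata. SIAM J. Comput. 19, 1990.

[24] R. S. Streett, E. A. Emerson. An automata theoretic decision procedure for the propositional mu-calculus. Information and Computation 81, 1989.

[25] M. Y. Vardi, L. Stockmeyer. Improved upper and lower bounds for modal logics of programs. STOC 1985.

[26] K. Wagner. On ω-regular sets. Information and Control 43, 1979.
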